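# A Sharp Threshold for Solving Quantile Peer Effect Games Locally on Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile peer effect game of Houndetoungan (2025) can be solved by iterating best responses when the absolute peer effects sum to less than one. I determine how far this condition can be relaxed when each action must be computed from a small part of the network. Each of $n$ agents names the same fixed number of friends at random, types are i.i.d. with a positive density, and the total peer effect lies in $(-1,1)$. The goal is an approximate equilibrium with bounded mean square action. Let $\kappa$ be the sum of the squared weights on ranked peer outcomes. If $\kappa<1$ and types are a Lipschitz function of a normal variable, any fixed accuracy is attained with a bounded number of interviews per agent. If $\kappa>1$, some fixed accuracy is missed, with probability tending to one, by every procedure that uses at most $n/\log^2 n$ interviews per agent. An example shows that this barrier can arise even when exact equilibria exist.

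## 1 Introduction

Most empirical work on social interactions since Manski (1993) lets an agent respond to the mean outcome of their friends. Houndetoungan (2025) replaces the mean with several quantiles, each with its own effect $\lambda_\tau$. He proves that best responses form a contraction if $\sum_\tau|\lambda_\tau|<1$. The equilibrium is then unique and easy to compute, and the influence of distant agents fades geometrically. The condition is demanding when effects have mixed signs. His estimates for grades and smoking give sums of 0.954 and 0.960.

In this paper, I ask how far beyond this condition the game can be solved from local information. Each agent names $d$ friends at random, and an *interview* reveals one agent's type and friend list. To compute an action, a procedure may interview any agents, choose them adaptively, randomize, and perform unlimited computation. The resulting actions must form an approximate equilibrium with bounded mean square.

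Suppose that types are i.i.d. normal and that the total peer effect lies in $(-1,1)$. The answer then depends on one number, the sum $\kappa$ of the *squared* weights on ranked peer outcomes. It equals $\sum_\tau\lambda_\tau^2$ when the quantiles fall on distinct friends and need no interpolation. If $\kappa<1$, a number of interviews per agent that does not depend on $n$ is enough. If $\kappa>1$, even $n/\log^2n$ interviews per agent are not enough.

The lower bound is the main result. It holds for every positive type density and allows the minimum and maximum among the quantiles. Since $n$ interviews reveal the whole game, it is optimal up to the logarithmic factor. It has no counterpart in the linear-in-means model, where a total effect in $(-1,1)$ forces $\kappa<1$.

This paper contributes to the literature on equilibrium in network games (Bramoullé et al., 2014; Parise and Ozdaglar, 2019). Recent work on rank-based and other nonlinear peer effects continues to rely on contraction (Herstad et al., 2026; Tchuente, 2026; Wang et al., 2026). In particular, Herstad et al. require the absolute rank weights to sum to less than one. The procedures studied here are local computation algorithms in the sense of Rubinfeld et al. (2011). Query lower bounds for equilibria usually rest on specially constructed games (e.g., Babichenko, 2016), whereas the present bound concerns typical instances of an econometric model.

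Two lines of work are closest in method. The first compares two copies of a recursion on a tree (Derrida and Pomeau, 1986; Aldous and Bandyopadhyay, 2005; Warren, 2006). A sum of squares is also the familiar threshold for chaos in random neural networks (Sompolinsky et al., 1988). The second rules out algorithms by changing an instance gradually until two outputs lie at a forbidden distance (Gamarnik and Sudan, 2017; Gamarnik et al., 2020; Huang and Sellke, 2025). I borrow that plan, together with the use of reversibility to double the length of a path. Those arguments start from a distance that is forbidden for all pairs of solutions. Here, I can forbid it only for pairs that satisfy a distributional inequality. The main new step shows that local procedures obey this inequality approximately, even on very unlikely paths.

Section 2 sets out the model. Sections 3 and 4 give the upper and lower bounds, Section 5 presents an example, and Section 6 concludes. Proofs are in the appendices.

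## 2 Quantile Peer Effects on Random Networks

There are $n$ agents, and agent $i$ names a set $N_i$ of $d\ge2$ friends. In the game of Houndetoungan (2025), the best response to a profile $\mathbf y\in\mathbb R^n$ is

$$
BR_i(\mathbf y)=a_i+\sum_{\tau\in\mathcal T}\lambda_\tau q_{\tau,i}(\mathbf y),
$$

where $q_{\tau,i}$ is the $\tau$-quantile of the actions of $i$'s friends and $\mathcal T\subset[0,1]$ is finite. The intercept $a_i$ is a fixed positive multiple of the agent's type, and I refer to it as the type.

Sample quantiles are averages of order statistics. Hence

$$
BR_i(\mathbf y)=a_i+f(\mathbf y_{N_i}),\qquad f(z)=\sum_{k=1}^d w_k z_{(k)},\tag{2.1}
$$

where $z_{(1)}\le\dots\le z_{(d)}$. I allow any weights $w\in\mathbb R^d$, which also covers the saturated model of Herstad et al. (2026) at degree $d$. Define

$$
\Lambda=\sum_k w_k,\qquad \kappa=\sum_k w_k^2 .
$$

The condition $\sum_\tau|\lambda_\tau|<1$ implies $\sum_k|w_k|<1$, and hence $|\Lambda|<1$ and $\kappa<1$. The linear-in-means model has $\kappa=\Lambda^2/d$.

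The degree, the weights, and the type distribution are fixed as $n\to\infty$.

**Assumption 2.1.**

A. Network: The sets $N_i$ are independent, and $N_i$ is uniform among the sets of $d$ agents other than $i$.

B. Types: The $a_i$ are i.i.d. and independent of the network, with a density that is positive everywhere.

C. Total effect: $|\Lambda|<1$.

Let $r_i=y_i-BR_i(\mathbf y)$. Utility is quadratic in the agent's own action, so the gain from deviating is proportional to $r_i^2$. I call $\mathbf y$ an **$(\varepsilon,B)$-equilibrium** if there is a set $E$ of at most $\varepsilon n$ *exceptional* agents such that

$$
|r_i|\le\varepsilon\quad\text{for all }i\notin E,\qquad\text{and}\qquad \frac1n\sum_{i\notin E}y_i^2\le B .
$$

## 3 Solving the Game Locally

Call $X_i=(a_i,N_i)$ the *record* of agent $i$. A **procedure with $Q$ interviews** consists of a random seed, independent of the records, and one measurable rule for each agent. Given the seed, the rule of agent $i$ reads at most $Q$ records, one after another, and returns an action $y_i$. Rules may differ across agents and may depend on $n$ and on all parameters. They share the seed, but each rule sees only the records that it reads.

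**Proposition 3.1.** *Suppose that Assumption 2.1 holds, that $\kappa<1$, and that $a_i$ is distributed as a Lipschitz function of a standard normal variable. There are a distribution $\mu$ and constants $B$ and $C$ with the following property. Draw initial actions independently from $\mu$ and apply $t\ge1$ rounds of simultaneous best responses, where $t$ is fixed. With probability tending to one, the resulting profile satisfies*

$$
\frac1n\sum_i r_i^2\le C\kappa^t\qquad\text{and}\qquad\frac1n\sum_i y_i^2\le B .
$$

The proof is in Appendix A. The initial actions can be included in the seed, so this is a procedure with at most $d^t$ interviews. By Markov's inequality, it yields an $(\varepsilon,B)$-equilibrium once $C\kappa^t\le\varepsilon^3$.

The contraction condition guards against errors that all push an action in the same direction. On a random network, the errors of different friends are nearly independent, so their variances add. The choice of $\mu$ removes movements in the aggregate distribution of actions. Proposition 3.1 does not assert uniqueness or convergence from every initial profile.

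## 4 A Lower Bound

### 4.1 Main Result

**Proposition 4.1.** *Suppose that Assumption 2.1 holds and that $\kappa>1$. For every $B$, there is an $\varepsilon>0$ such that, for every sequence of procedures with at most $n/\log^2n$ interviews, the probability of producing an $(\varepsilon,B)$-equilibrium tends to zero.*

The proof is in Appendix D. The result applies to any adjustment process in which agents start from their own record and receive information only from the friends they name. Examples include damped best responses and best responses to past averages. After $t$ rounds, an action depends on at most $d^{t+1}$ records. Such a process therefore fails at any prescribed round $t\le\log_d(n/\log^2n)-1$.

The result also limits the prediction of individual outcomes from network samples, even when all parameters are known.

**Corollary 4.1.** *Under the conditions of Proposition 4.1, for every $B$ there is an $\varepsilon'>0$ with the following property. Let $\hat{\mathbf y}$ be the output of a procedure with at most $n/\log^2n$ interviews. With probability tending to one, every Nash equilibrium $\mathbf y^*$ with $n^{-1}\sum_i(y_i^*)^2\le B$ satisfies $|\hat y_i-y_i^*|>\varepsilon'$ for more than $\varepsilon' n$ agents.*

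The next two subsections state the lemmas behind these results.

### 4.2 A Gap for Pairs of Outcomes

Let $\pi$ be a distribution on $\mathbb R^2$. Draw $d$ independent pairs $(Y_j,Y_j')$ from $\pi$, and an independent type $a$. Let $T\pi$ be the distribution of

$$
\big(a+f(Y_1,\dots,Y_d),\ a+f(Y_1',\dots,Y_d')\big).
$$

Define $\rho(\pi)=\mathbb E\min\{|Y_1-Y_1'|,1\}$, and write $\pi(\varphi)=\int\varphi\,d\pi$.

**Lemma 4.1.** *Under the conditions of Proposition 4.1, there is a $c_0\in(0,1)$ such that the following holds. If $\pi\ge(1-c_0)T\pi$ as measures and $\rho(\pi)\le c_0$, then $\rho(\pi)=0$.*

The proof is in Appendix B. It shows that best responses amplify any small discrepancy, so that a small discrepancy cannot reproduce itself.

### 4.3 Redrawing the Records

Fix the seed of a procedure, and draw the records $X^0$ as in Assumption 2.1. At move $u=1,\dots,L$, choose an agent $j_u$ uniformly and redraw that agent's record, which gives $X^u$. This Markov chain is stationary and reversible. Let $\mathbf y^u$ be the output of the procedure on $X^u$.

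Move $u$ *touches* agent $j_u$, every agent whose action changes, and every agent who names someone whose action changes. Define

$$
\sigma_u=\frac{\#\{\text{agents touched by move }u\}}{n}+\mathbf 1\{\text{an old or new friend of }j_u\text{ changes action}\}.
$$

This quantity is unchanged when time is reversed.

For $s\le t$, let $D_{st}=\{j:X_j^s\ne X_j^t\}$. Almost surely, this is the set of agents redrawn between times $s$ and $t$. Given a measurable $\varphi:\mathbb R^2\to[0,1]$ and a record $\xi=(a,N)$, put

$$
\Phi_{st}(\xi)=\varphi\big(a+f(\mathbf y^s_N),\ a+f(\mathbf y^t_N)\big).
$$

Let $A_{st}$ be the mean of $\Phi_{st}(\xi)$ over a fresh record $\xi$ of a uniformly chosen agent, with the two profiles held fixed. With $c_0$ as in Lemma 4.1, define

$$
U_{st}=\frac1n\sum_{j\notin D_{st}}\Phi_{st}(X_j^t),\qquad g_{st}=\max\{(1-c_0)A_{st}-U_{st},\,0\}.
$$

Thus $g_{st}$ is large only if the actual records look different from fresh records when evaluated against the two profiles.

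**Lemma 4.2.** *There is a constant $C$, depending only on $c_0$ and $d$, such that the following holds for $2\le L\le c_0n/20$ and $x\ge1$. With probability at least $1-5e^{-x}$,*

$$
\sum_{0\le s\le t\le L}g_{st}^2\le CL\Big(x+\log L+\sum_{u=1}^L\sigma_u\Big).
$$

The proof is in Appendix C. It uses the fact that, given $X^s$ and $X^t$, every agent in $D_{st}$ is equally likely to have moved first and equally likely to have moved last.

The two lemmas support a doubling argument. Joining two paths along which the output stays nearly constant may double the distance between outputs. The lemmas bring most of these distances back down. Repeating this step produces a path that redraws a fixed share of all types while barely changing the actions, which is incompatible with equilibrium.

## 5 An Example

Consider the grid $\mathcal T=\{0,1/3,2/3,1\}$ used by Houndetoungan (2025), normal types, and $d\in\{4,7,10\}$. At these degrees, the quantiles need no interpolation. Let the four effects be $(-\beta,\beta,-\beta,\beta)$, with $0<\beta<1$. Then $\Lambda=0$, $\sum_\tau|\lambda_\tau|=4\beta$, and $\kappa=4\beta^2$.

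An exact equilibrium always exists in this example. Indeed, $0\le f(z)\le\beta(\max z-\min z)$. If $R=\max_ia_i-\min_ia_i$, best responses map the box $\prod_i[a_i,\,a_i+\beta R/(1-\beta)]$ into itself, and Brouwer's theorem applies.

Equilibrium actions are also moderate. In any equilibrium,

$$
0\le y_i-a_i\le2\beta\max_{j\in N_i}|a_j|+\beta\max_{j\in N_i}(y_j-a_j).
$$

Iterating gives $y_i-a_i\le2\sum_{t\ge1}\beta^tm_{it}$, where $m_{it}$ is the largest $|a_j|$ among the at most $d^t$ endpoints of walks of length $t$ from $i$. For normal types, $\mathbb Em_{it}^2=O(t)$. By the inequalities of Minkowski and Markov, all equilibria have mean square at most $B$ with probability $1-O(1/B)$, uniformly in $n$.

The example therefore has three regimes.

| Range | Contraction condition | Interviews per agent at a small fixed accuracy |
|---|---|---|
| $0<\beta<1/4$ | holds | bounded in $n$ |
| $1/4\le\beta<1/2$ | fails | bounded in $n$ |
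| $1/2<\beta<1$ | fails | more than $n/\log^2n$, and at most $n$ |

For comparison, the estimates for grades and smoking cited in Section 1 give $\kappa\approx0.45$ and $\kappa\approx0.30$ at these degrees. They are close to the contraction boundary but far from the threshold. This comparison is only illustrative, since school friendship networks do not satisfy Assumption 2.1.

## 6 Conclusion

On random directed networks with a common degree, normal types, and a total effect in $(-1,1)$, the sum of squared rank weights governs whether approximate equilibria with bounded mean square can be computed locally. Below one, a bounded neighborhood suffices. Above one, the number of interviews per agent must be nearly linear in the population size.

I do not settle the boundary case $\kappa=1$, nor whether the factor $\log^2n$ can be removed. Unequal degrees and networks with many reciprocated links also remain open.

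# Appendices

Throughout, $C$ and $c$ denote positive constants that may change from line to line and do not depend on $n$.

## A Proof of Proposition 3.1

I use two standard facts about a $\nu$-Lipschitz function $H$ of a standard normal vector (Boucheron et al., 2013, Chapters 3 and 10). Let $Z$ be a standard normal variable.

- The Gaussian Poincaré inequality gives $\operatorname{Var}H\le\nu^2$.
- The Gaussian isoperimetric inequality states that $\mathbb P(H\le u)\ge\mathbb P(Z\le z)$ implies $\mathbb P(H\le u+\nu r)\ge\mathbb P(Z\le z+r)$ for $r\ge0$. Hence $H$ is distributed as $h(Z)$ for a nondecreasing $\nu$-Lipschitz function $h$.

Sorting does not increase Euclidean distance, so $f$ is $\sqrt\kappa$-Lipschitz. The case $\kappa=0$ is trivial, and I assume $\kappa>0$.

**Step 1: A stationary distribution.** Write $a=h_0(Z_0)$, where $h_0$ is $\nu_0$-Lipschitz, and set $\nu^2=\nu_0^2/(1-\kappa)$. Let $\mathcal H$ be the set of nondecreasing $\nu$-Lipschitz functions $h$ with $\mathbb Eh(Z)=0$. This set is convex. It is compact in $L^2$ of the normal distribution by the Arzelà–Ascoli theorem and dominated convergence.

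For $h\in\mathcal H$ and independent standard normal $Z_0,\dots,Z_d$, the variable

$$
H=h_0(Z_0)+f\big(h(Z_1),\dots,h(Z_d)\big)
$$

has Lipschitz constant at most $(\nu_0^2+\kappa\nu^2)^{1/2}=\nu$. Thus $H-\mathbb EH$ is distributed as $h^+(Z)$ for a unique $h^+\in\mathcal H$. The map $h\mapsto h^+$ is continuous, because the monotone coupling of two distributions minimizes their $L^2$ distance. By Schauder's theorem, it has a fixed point $h$.

Let $\mu$ be the distribution of $h(Z)+\mathbb EH/(1-\Lambda)$. Adding a constant to all arguments of $f$ adds $\Lambda$ times that constant to $f$. Hence $a+f(Y_1,\dots,Y_d)$ has distribution $\mu$ when the $Y_j$ are independent draws from $\mu$.

**Step 2: Best responses.** In this appendix, $\mathbf y^t$ denotes the profile after $t$ rounds, so that $r_i=y_i^t-y_i^{t+1}$. With probability $1-O(1/n)$, the walks of length at most $t+1$ from $i$ form a tree. Condition on such a network. Then $y_i^t$ has distribution $\mu$.

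Given the types at depths less than $t$, the actions $y_i^t$ and $y_i^{t+1}$ are the same function of $(y_v^0)$ and $(y_v^1)$, respectively, where $v$ ranges over depth $t$. By induction, this function is $\kappa^{t/2}$-Lipschitz. The two vectors are independent of each other and of those types, and each has i.i.d. coordinates with distribution $\mu$. The Poincaré inequality gives $\mathbb Er_i^2\le2\nu^2\kappa^t$.

For two given agents, the neighborhoods are disjoint trees with probability $1-O(1/n)$. On any network, $y_i^t$ and $r_i$ have fourth moments bounded in $n$. The averages of $r_i^2$ and $(y_i^t)^2$ therefore converge in probability to their expectations on the tree. The proposition follows with $C=3\nu^2$ and $B=1+\int y^2d\mu$. ∎

## B Proof of Lemma 4.1

Let $\bar w_k=\min\{w_k^2,1\}$. Since $\kappa>1>|\Lambda|$, at least two weights are nonzero. It follows that $\sum_k\bar w_k>1$.

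Suppose that the lemma is false. Then there is a sequence of distributions $\pi$ and numbers $\zeta\to0$ such that

$$
\pi\ge(1-\zeta)T\pi\qquad\text{and}\qquad0<\rho(\pi)\le\zeta .
$$

All $o(1)$ terms refer to this sequence, and constants are uniform along it. With the variables of Section 4.2, write

$$
\Delta_j=Y_j'-Y_j,\qquad Y^+=a+f(Y),\qquad\Delta^+=f(Y')-f(Y).
$$

Let $\mu$ and $\mu^+$ be the distributions of $Y_1$ and $Y^+$. Their total variation distance is at most $\zeta$. Since $a$ has a density and is independent of $f(Y)$,

$$
\sup_y\mu([y,y+\ell])=o(1)\quad\text{whenever }\ell=o(1).\tag{B.1}
$$

**Step 1: $\Delta^+$ is not constant.** Suppose that $\Delta^+=b$ almost surely. The component $T\pi$ of $\pi$ then lies on the line $y'=y+b$, and its first marginal has a positive density. Drawing all $d$ pairs from this component gives $b=\Lambda b$, so $b=0$.

Now draw a first pair with $\Delta_1\ne0$, and draw the others from $T\pi$. Choose $k$ with $w_k\neq0$. With positive probability, $k-1$ of the other pairs lie below both $Y_1$ and $Y_1'$, and the rest lie above both. Then $\Delta^+=w_k\Delta_1\ne0$, a contradiction.

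**Step 2: Dispersion is amplified.** Put $\gamma=\zeta^{1/7}$. Define the *dispersion* of a real random variable $\Delta$ as

$$
\min_{|m|\le\gamma^3}\ \mathbb E\min\{(\Delta-m)^2,\gamma^2\}.
$$

It is concave in the distribution of $\Delta$, and it is positive if $\Delta$ is not constant. I use three conditional dispersions:

- $V(y)$ is that of $\Delta_1$ given $Y_1=y$;
- $V^+(y)$ is that of $\Delta^+$ given $Y^+=y$;
- $W$ is that of $\Delta^+$ given $Y=(Y_1,\dots,Y_d)$.

I claim that, with probability $1-o(1)$,

$$
W\ge(1-o(1))\sum_k\bar w_kV(Y_{(k)}).\tag{B.2}
$$

By (B.1) and Markov's inequality, two conditions hold with probability $1-o(1)$. The $Y_j$ are more than $2\gamma^2$ apart, and $\mathbb E[\min\{|\Delta_j|,1\}\mid Y_j]\le\gamma^6$ for every $j$. In particular, $\mathbb P(|\Delta_j|>\gamma^3\mid Y_j)\le\gamma^3$. Define

$$
s_j=\operatorname{Var}\big(\Delta_j\mid Y_j,\ |\Delta_j|\le\gamma^2\big),\qquad
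b_j=\mathbb E\big[\min\{\Delta_j^2,\gamma^2\}\mathbf 1\{|\Delta_j|>\gamma^2\}\mid Y_j\big].
$$

Under the two conditions, the mean of $\Delta_j$ given $Y_j$ and $|\Delta_j|\le\gamma^2$ has absolute value at most $\gamma^3$. Using it as $m$ gives

$$
V(Y_j)\le s_j+(1+\gamma)^2b_j.\tag{B.3}
$$

Large values of $\Delta_j$ can change the ranking and need separate treatment. Let $k(j)$ be the rank of $Y_j$, with ties broken by label. Let $e_j(z)$ be the change in $f(Y)$ when $z$ is added to $Y_j$ alone. If $k'$ denotes the new ranking, then

$$
e_j(z)=w_{k'(j)}z+\sum_l(w_{k'(l)}-w_{k(l)})Y_l .
$$

Call $z$ *masked* if $e_j(z)\ne w_{k(j)}z$ and $|e_j(z)|\le2\gamma$.

The coefficients of the $Y_l$ sum to zero. If $z$ is masked, some $l\ne j$ therefore has a nonzero coefficient. There are finitely many pairs of rankings. By (B.1), for fixed $(Y_j,z)$, the probability over the other coordinates that $z$ is masked is $o(1)$, uniformly in $(Y_j,z)$. By Fubini's theorem, the share of $b_j$ contributed by masked values has expectation $o(1)$, where the share is zero if $b_j=0$. Hence all these shares are $o(1)$ with probability $1-o(1)$.

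Condition on a $Y$ with all these properties, and fix $|m|\le\gamma^3$. The $\Delta_j$ are conditionally independent. I bound $\mathbb E[\min\{(\Delta^+-m)^2,\gamma^2\}\mid Y]$ from below using $d+1$ disjoint events.

*Case 1: $|\Delta_j|\le\gamma^2$ for all $j$.* This event has probability $1-o(1)$. The ranking does not change, so $\Delta^+=\sum_jw_{k(j)}\Delta_j$, and the truncation at $\gamma^2$ is inactive. The contribution is at least $(1-o(1))\sum_jw_{k(j)}^2s_j$.

*Case 2: $|\Delta_j|>\gamma^2$ for one given $j$, and $|\Delta_l|\le\gamma^3$ for $l\ne j$.* Here $|\Delta^+-m-e_j(\Delta_j)|\le C\gamma^3$. If $\Delta_j$ is not masked, then either $e_j(\Delta_j)=w_{k(j)}\Delta_j$ or $|e_j(\Delta_j)|>2\gamma$. In both cases,

$$
\min\{(\Delta^+-m)^2,\gamma^2\}\ge(1-o(1))\,\bar w_{k(j)}\min\{\Delta_j^2,\gamma^2\}.
$$

The contribution is at least $(1-o(1))\bar w_{k(j)}b_j$.

Adding the contributions and using (B.3) proves (B.2).

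**Step 3: The lower tail of $V$.** Let $\theta=(1-\zeta)d\mu^+/d\mu$. Then $0\le\theta\le1$ and $\int\theta\,d\mu=1-\zeta$. The conditional distribution of $\Delta_1$ given $Y_1=y$ contains that of $\Delta^+$ given $Y^+=y$ as a mixture component with weight $\theta(y)$. Concavity gives

$$
V\ge\theta V^+\qquad\text{and}\qquad V^+(Y^+)\ge\mathbb E[W\mid Y^+].\tag{B.4}
$$

Conditioning on $Y^+=y$ reweights $(Y,Y')$ by the type density at $y-f(Y)$, which is positive. By Step 1, $V^+>0$ almost everywhere. Thus $F(v)=\mu(V\le v)$ satisfies $F(0)\le\zeta$.

Choose $\kappa_1>1$ with $\kappa_1^3<\sum_k\bar w_k$. By (B.4) and Markov's inequality, uniformly in $v>0$,

$$
F(v)\le\mathbb P\big(V^+(Y^+)\le\kappa_1v\big)+o(1)\le\frac{\kappa_1}{\kappa_1-1}\,\mathbb P(W\le\kappa_1^2v)+o(1).
$$

When (B.2) holds, $W$ is at least $\kappa_1^3$ times the smallest of the $V(Y_j)$. It is also at least $c$ times the second smallest, since two weights are nonzero. The $Y_j$ are independent, so

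$$
F(v)\le CF(v/\kappa_1)+o(1)\qquad\text{and}\qquad F(v)\le CF(Cv)^2+o(1).
$$

Apply the second inequality once and the first a fixed number of times. For some $C_1\ge1$, this gives

$$
F(2v)\le C_1F(v)^2+o(1),\qquad\text{uniformly in }v>0 .
$$

Far enough along the sequence, $F(v)\le1/(2C_1)$ therefore implies $F(2v)\le1/(2C_1)$. The premise holds for small $v$, since $F(0)\le\zeta$ and $F$ is right continuous. Repeated doubling gives $F(1)\le1/2$. This contradicts $V\le\gamma^2\le1$. ∎

## C Proof of Lemma 4.2

For $s<t$, define

$$
M_{st}=\frac1{|D_{st}|}\sum_{j\in D_{st}}\Phi_{st}(X_j^t),\qquad I_{st}=\mathbf 1\{j_{s+1}\notin D_{s+1,t}\}.
$$

The following variables evaluate the records of the last and first agents to move in the window:

$$
Z_{st}=\Phi_{st}(X^t_{j_t}),\qquad \hat Z_{st}=\Phi_{s,t-1}(X^t_{j_t}),
$$

$$
Z'_{st}=I_{st}\Phi_{st}(X^t_{j_{s+1}}),\qquad \hat Z'_{st}=I_{st}\Phi_{s+1,t}(X^t_{j_{s+1}}).
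$$

The indicator in the definition of $\sigma_u$ ensures that $|Z_{st}-\hat Z_{st}|\le\sigma_t$ and $|Z'_{st}-\hat Z'_{st}|\le\sigma_{s+1}$. For the second bound, note that $X^t_{j_{s+1}}=X^{s+1}_{j_{s+1}}$ when $I_{st}=1$.

Removing move $u$ from either end of a window changes the term of agent $j$ in $U$ only if $j$ is touched. It changes $\Phi(\xi)$ for a fresh record with probability at most $d\sigma_u$. Hence it changes each of $A$, $U$, and $g$ by at most $C\sigma_u$.

**Step 1: Conditional means.** Let $\mathcal O_{st}$ be generated by the $X^u$ with $u\le s$ or $u\ge t$. Given $X^s$ and $(j_{s+1},\dots,j_t)$, the distribution of $X^t$ depends only on the range of this sequence. Given $\mathcal O_{st}$, the sequence is therefore uniform among sequences with range $D_{st}$. With $p_{st}=\mathbb E[I_{st}\mid\mathcal O_{st}]$, symmetry gives

$$
\mathbb E[Z_{st}\mid\mathcal O_{st}]=M_{st},\qquad\mathbb E[Z'_{st}\mid\mathcal O_{st}]=p_{st}M_{st}.
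$$

The record drawn at move $t$ is fresh given the past. By reversibility, $j_{s+1}$ is uniform given the future. Hence

$$
\mathbb E[\hat Z_{st}\mid X^u,\,u\le t-1]=A_{s,t-1},\qquad\mathbb E[\hat Z'_{st}\mid X^u,\,u\ge s+1]=U_{s+1,t}.
$$

**Step 2: Repeated agents.** Consider a window of length $m=t-s$. Each move repeats an earlier agent in the window with conditional probability at most $c_0/20$. Thus

$$
\mathbb P\big(m-|D_{st}|\ge c_0m/2\big)\le(e/10)^{c_0m/2}\le e^{-c_0m/2}.\tag{C.1}
$$

At least $2|D_{st}|-m$ moves involve an agent who appears only once. By exchangeability of the moves, $p_{st}\ge1-c_0$ outside the event in (C.1). By a union bound, with probability at least $1-e^{-x}$, this holds for all windows longer than $C(x+\log L)$. In that case, at most $CL(x+\log L)$ windows have $p_{st}<1-c_0$.

**Step 3: Four martingales.** If $p_{st}\ge1-c_0$, then

$$
g_{st}^2\le(1-c_0)\,g_{st}(A_{st}-M_{st})+g_{st}(p_{st}M_{st}-U_{st}).
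$$

Define the following sums over $0\le s<t\le L$:

$$
\Sigma_1=\sum g_{s,t-1}(A_{s,t-1}-\hat Z_{st}),\qquad\Sigma_2=\sum g_{st}(Z_{st}-M_{st}),
$$

$$
\Sigma_3=\sum g_{st}(p_{st}M_{st}-Z'_{st}),\qquad\Sigma_4=\sum g_{s+1,t}(\hat Z'_{st}-U_{s+1,t}).
$$

Let $G=\sum_{s\le t}g_{st}^2$. On the event obtained in Step 2, the preceding bounds give

$$
G\le(1-c_0)(\Sigma_1+\Sigma_2)+\Sigma_3+\Sigma_4+CL\Big(x+\log L+\sum_u\sigma_u\Big).\tag{C.2}
$$

By Step 1, each sum consists of $L$ martingales, one for each value of a fixed index.

| Sum | Fixed index | Order of the terms | Conditioning information |
|---|---|---|---|
| $\Sigma_1$ | $s$ | increasing $t$ | $X^u,\ u\le t-1$ |
| $\Sigma_2$ | $s$ | decreasing $t$ | $\mathcal O_{st}$ |
| $\Sigma_3$ | $t$ | increasing $s$ | $\mathcal O_{st}$ |
| $\Sigma_4$ | $t$ | decreasing $s$ | $X^u,\ u\ge s+1$ |

Each increment has the form $g\psi$, where $g$ is predictable, $|\psi|\le1$, and $\psi$ has conditional mean zero. By Hoeffding's lemma, each martingale satisfies

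$$
\mathbb E\exp\Big(\frac14\sum g\psi-\frac1{32}\sum g^2\Big)\le1.
$$

Averaging over the fixed index and applying Jensen's inequality gives

$$
\mathbb E\exp\Big(\frac{\Sigma_k-G/8}{4L}\Big)\le1,\qquad k=1,\dots,4 .
$$

With probability at least $1-4e^{-x}$, all four sums are therefore at most $G/8+4Lx$. Substituting into (C.2) and subtracting $G/2$ proves the lemma. ∎

## D Proofs of Proposition 4.1 and Corollary 4.1

### Proof of Proposition 4.1

Let $\delta=\min\{c_0/20,\,1/(16d^2)\}$. Choose $u_0>0$ such that a type falls in any interval of length $2u_0$ with probability at most $1/8$. Choose $\eta\in(0,c_0/2)$ such that

$$
\sqrt\eta\le\delta/100\qquad\text{and}\qquad(1+\|w\|_1)\sqrt\eta\le u_0/2 .
$$

The accuracy $\varepsilon\le\min\{\eta/16,\,\delta/100,\,u_0/8\}$ will be fixed in Step 2, independently of the procedure.

Consider the chain of Section 4.3 for a procedure with a fixed seed. Let $\pi_{st}$ be the empirical distribution of the pairs $(y_i^s,y_i^t)$. The distance $\rho(s,t)=\rho(\pi_{st})$ satisfies the triangle inequality. Call a time $t$ *sound* if $\mathbf y^t$ is a $(2\varepsilon,B)$-equilibrium for $X^t$.

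**Step 1: Distant times are not close.** I show that, for large $n$,

$$
\mathbb P\big(\text{some sound }t\in[\delta n/4,\delta n]\text{ has }\rho(0,t)\le\eta\big)\le e^{-cn}.\tag{D.1}
$$

Fix $t$ in this range. By (C.1), $|D_{0t}|\ge\delta n/8$ except with exponentially small probability. Given $X^0$ and $D_{0t}$, the records $X_j^t=(a_j^t,N_j^t)$ for $j\in D_{0t}$ are independent fresh draws.

Reveal these records in turn. Call $j$ *useful* if $N_j^t$ is disjoint from the friend sets revealed earlier and

$$
\big|y_j^0-a_j^t-f(\mathbf y^0_{N_j^t})\big|>u_0 .
$$

Each agent fails to be useful with conditional probability at most $2d^2\delta+1/8\le1/4$. Except with exponentially small probability, at least $\delta n/16$ agents are useful.

Suppose that $t$ is sound and $\rho(0,t)\le\eta$. At most $\sqrt\eta\,n$ agents change their action by more than $\sqrt\eta$, and each is named by at most one useful agent. Since $2\sqrt\eta+2\varepsilon<\delta/16$, some useful agent is not exceptional at time $t$, has no such change, and names no one with such a change. For that agent,

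$$
u_0<2\varepsilon+(1+\|w\|_1)\sqrt\eta\le3u_0/4,
$$

which is impossible. A union bound over $t$ proves (D.1).

**Step 2: Intermediate distances are rare.** Let $\mathcal K$ be the set of distributions $\pi$ with $\int(y^2+y'^2)\,d\pi\le2B$ and $\eta/4\le\rho(\pi)\le c_0$. This set is weakly compact, and $T$ is weakly continuous. By Lemma 4.1, every $\pi\in\mathcal K$ violates $\pi\ge(1-c_0)T\pi$. Compactness yields a constant $c_1>0$ and finitely many Lipschitz functions $\varphi:\mathbb R^2\to[0,1]$ such that each $\pi\in\mathcal K$ satisfies

$$
(1-c_0)T\pi(\varphi)-\pi(\varphi)\ge2c_1
$$

for at least one of them.

Suppose that $s<t$ are sound and $\eta/2\le\rho(s,t)\le2\eta$. Replace by $(0,0)$ the pair of every agent who is exceptional at either time. This turns $\pi_{st}$ into some $\pi\in\mathcal K$. For each of the finitely many functions,

$$
A_{st}\ge T\pi(\varphi)-4d\varepsilon-d^2/n\qquad\text{and}\qquad U_{st}\le\pi(\varphi)+C\varepsilon .
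$$

The first bound compares sampling friends with and without replacement. The second uses $\varphi\ge0$ and the identity $\Phi_{st}(X_j^t)=\varphi(y_j^s-r_j^s,\,y_j^t-r_j^t)$ for $j\notin D_{st}$.

Fix $\varepsilon$ small enough that, for large $n$, these bounds imply $g_{st}\ge c_1$ for one of the functions. Lemma 4.2 then gives the following for any path of length $2\le L\le\delta n$. With probability at least $1-Ce^{-x}$,

$$
\#\{s<t\text{ sound}:\ \eta/2\le\rho(s,t)\le2\eta\}\le CL\Big(x+\log L+\sum_u\sigma_u\Big).\tag{D.2}
$$

**Step 3: Short paths.** Suppose that the proposition fails for this $\varepsilon$. Along a subsequence, procedures with $Q=\lfloor n/\log^2n\rfloor$ interviews then succeed with probability at least $p>0$. For each $n$, fix a seed with success probability at least $p$.

An action changes at move $u$ only if its rule reads the record of $j_u$ on input $X^{u-1}$. Since $j_u$ is independent of $X^{u-1}$, this has conditional probability at most $Q/n$ for each rule. The expected share of touched agents is thus at most $(d+1)Q/n+1/n$.

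Given $j_u$, the new friends of $j_u$ are uniform and independent of $X^{u-1}$. One of them changes action with probability at most $dQ/(n-1)$. Reversibility gives the same bound for the old friends. Therefore

$$
\mathbb E\sigma_u\le C/\log^2n .
$$

Let $\mathcal C(L,K,H)$ be the event that a path of length $L$ has $\sum_u\sigma_u\le H$ and contains at least $K$ sound times $t\ge1$ with $\rho(0,t)\le\eta$. Set

$$
L_0=\lceil\log^{3/2}n\rceil,\qquad K_0=L_0,\qquad H_0=\log L_0 .
$$

Since $L_0\mathbb E\sigma_u\to0$, with probability at least $p/2$ the procedure succeeds at time zero and $\sum_{u\le L_0}\sigma_u\le\varepsilon$. Untouched agents keep their actions and their values of $r_i$. On this event, every time is sound and within distance $\varepsilon$ of time zero. Hence $\mathbb P(\mathcal C(L_0,K_0,H_0))\ge e^{-H_0}$ for large $n$.

**Step 4: Doubling.** For a large enough constant $C_2$, define

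$$
L_k=2^kL_0,\qquad H_{k+1}=2H_k+\log(6L_k),\qquad K_{k+1}=2K_k-C_2H_k .
$$

Dividing the recursions by $2^{k+1}$ and summing gives

$$
\log L_k\le H_k\le C\,2^k\log L_0,\qquad \frac{K_k}{L_k}\ge1-CC_2\,\frac{k\log L_0}{L_0}.
$$

Uniformly over $k\le\log_2n$, it follows that $H_k=o(L_k)$ and, for large $n$, $K_k\ge L_k/2$.

I claim that, whenever $L_k\le\delta n$,

$$
\mathbb P\big(\mathcal C(L,K_k,H_k)\big)\ge e^{-H_k}\qquad\text{for some }L\le L_k.\tag{D.3}
$$

Step 3 proves the case $k=0$. Assume (D.3) for $k$, and suppose that $L_{k+1}\le\delta n$.

Draw a starting point, and run two conditionally independent paths of length $L$ from it. By the Cauchy–Schwarz inequality, both belong to $\mathcal C(L,K_k,H_k)$ with probability at least $e^{-2H_k}$. Reverse the first path and join it to the second. By reversibility, the result has the distribution of a path of length $2L$.

On this event, the joined path has $\sum_u\sigma_u\le2H_k$. It also has a set $S$ of at least $2K_k$ sound times whose pairwise distances are at most $2\eta$. Apply (D.2) with $x=2H_k+C$. With probability at least $e^{-2H_k}/2$, these properties hold and at most $CLH_k$ pairs in $S$ are at distance $\eta/2$ or more.

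Since $|S|\ge2K_k\ge L$, some time in $S$ belongs to at most $CH_k$ such pairs. The times in $S$ within $\eta/2$ of it number at least $2K_k-CH_k$, and they are pairwise within $\eta$. Let $s_0$ be the earliest of them. The constant here does not depend on $C_2$. If $C_2$ is large enough, the part of the path that starts at $s_0$ thus belongs to $\mathcal C(2L-s_0,K_{k+1},2H_k)$.

There are at most $3L$ possible values of $s_0$. For one fixed value, the event therefore has probability at least $e^{-2H_k}/(6L)\ge e^{-H_{k+1}}$. Stationarity gives (D.3) for $k+1$.

Finally, choose $k$ with $\delta n/2<L_k\le\delta n$. Then $K_k>\delta n/4$. By (D.3), the event in (D.1) has probability at least $e^{-H_k}=e^{-o(n)}$. This contradicts (D.1). ∎

### Proof of Corollary 4.1

Take $\varepsilon\le1$ from Proposition 4.1 with the bound $2B+2$. Choose $\varepsilon'\le\varepsilon/(2+2\|w\|_1)$ such that $4(2d\varepsilon')^{\varepsilon/2}<1$.

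The probability that some set of at most $\varepsilon'n$ agents receives nominations from at least $\varepsilon n/2$ agents is at most $4^n(2d\varepsilon')^{\varepsilon n/2}$, which tends to zero. Outside this event, suppose that $|\hat y_i-y_i^*|>\varepsilon'$ for at most $\varepsilon'n$ agents. Declare these agents, and those who name them, exceptional. Then $\hat{\mathbf y}$ is an $(\varepsilon,2B+2)$-equilibrium. By Proposition 4.1, this has probability tending to zero. ∎

## References

Aldous, D. and A. Bandyopadhyay (2005): "A Survey of Max-Type Recursive Distributional Equations," *Annals of Applied Probability*, 15.

Babichenko, Y. (2016): "Query Complexity of Approximate Nash Equilibria," *Journal of the ACM*, 63.

Boucheron, S., G. Lugosi, and P. Massart (2013): *Concentration Inequalities*, Oxford University Press.

Bramoullé, Y., R. Kranton, and M. D'Amours (2014): "Strategic Interaction and Networks," *American Economic Review*, 104.

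Derrida, B. and Y. Pomeau (1986): "Random Networks of Automata: A Simple Annealed Approximation," *Europhysics Letters*, 1.

Gamarnik, D., A. Jagannath, and A. S. Wein (2020): "Low-Degree Hardness of Random Optimization Problems," *IEEE Symposium on Foundations of Computer Science*.

Gamarnik, D. and M. Sudan (2017): "Limits of Local Algorithms over Sparse Random Graphs," *Annals of Probability*, 45.

Herstad, E. I., A. Houndetoungan, and M. Shin (2026): "Identification of Heterogeneous Peer Effects," arXiv:2410.14317, version of November 2026.

Houndetoungan, A. (2025): "Quantile Peer Effect Models," arXiv:2506.12920.

Huang, B. and M. Sellke (2025): "Strong Low Degree Hardness for Stable Local Optima in Spin Glasses," arXiv preprint.

Manski, C. F. (1993): "Identification of Endogenous Social Effects: The Reflection Problem," *Review of Economic Studies*, 60.

Parise, F. and A. Ozdaglar (2019): "A Variational Inequality Framework for Network Games: Existence, Uniqueness, Convergence and Sensitivity Analysis," *Games and Economic Behavior*, 114.

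Rubinfeld, R., G. Tamir, S. Vardi, and N. Xie (2011): "Fast Local Computation Algorithms," *Innovations in Computer Science*.

Sompolinsky, H., A. Crisanti, and H.-J. Sommers (1988): "Chaos in Random Neural Networks," *Physical Review Letters*, 61.

Tchuente, G. (2026): "Who Matters to Whom? Identifying Peer Effects with Propagation Geometry," arXiv:2602.23594.

Wang, L., D. Huang, W. Lan, and C.-L. Tsai (2026): "Quantile Social Autoregressive Model," arXiv:2610.00933.

Warren, J. (2006): "Dynamics and Endogeny for Recursive Processes on Trees," *Stochastic Processes and their Applications*, 116.
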